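\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{real}{Realization}

\title{\LARGE \bf Cascade Preparation of Gaussian States via the Uncertainty Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ma, Woolley, Petersen and Yamamoto that every zero-mean pure Gaussian state of $n$ modes is the unique steady state of a cascade of $n$ one-dimensional open oscillators driven by vacuum fields. The couplings are read off from an arbitrary factor of the positive semidefinite matrix in the uncertainty relation. No normal form of the state is needed, and the same argument covers mixed Gaussian states. It uses at most $2n$ fields, and exactly $n$ when the state is pure. Pure and thermal two-mode squeezed states serve as an example.
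\end{abstract}

\section{INTRODUCTION}

Gaussian states are a basic resource of continuous-variable quantum information~\cite{weedbrook}. One way to prepare them is to design an open system that relaxes to the desired state from any initial condition. Koga and Yamamoto~\cite{KY} described all linear quantum systems that do this for a given pure Gaussian state.

Such a system may require direct interactions between its modes. A \emph{cascade} has none: each mode is a separate oscillator, and travelling fields visit the oscillators one after another. Ma, Woolley, Petersen and Yamamoto~\cite[Theorem~1]{MWPY14} showed that every pure Gaussian state can be generated in this way. The shortest proof known to us is the condensed version of their argument in~\cite[Theorem~5]{MWPY18}. It starts from a normal form for the covariance matrices of pure states~\cite{SSM} and builds an explicit coupling matrix from it. It then applies Nurdin's formula for the Hamiltonian of a cascade~\cite{Nurdin}, computes the drift and diffusion matrices block by block, and checks a Lyapunov equation.

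This paper replaces these steps by one observation. Let $V$ be the target covariance matrix and $\Theta$ the commutation matrix. The uncertainty relation says that $2V+i\Theta\geq 0$, so
\begin{equation*}
2V+i\Theta=F^{\dagger}F
\end{equation*}
for some matrix $F$. We couple each oscillator to the fields through its own two columns of $F$. The imaginary part of the identity then says that no oscillator is disturbed by its predecessors and that each is damped at unit rate. The real part says that the noise has the required covariance. The entries of $F$ are never needed. Purity is not needed either, except to count the fields.

The ingredients have precedents. Coupling operators are obtained by factoring a positive semidefinite matrix in the theory of Gaussian semigroups~\cite[Proposition~4]{HHW} and of physical realizability~\cite{JNP,VP}. A dissipator built directly from the target covariance matrix appears in~\cite[Sec.~VI]{NPF}, and linear systems with mixed Gaussian steady states are synthesized in~\cite{MWP22,TN}. For pure states, an explicit factor $F$ is derived from the normal form in~\cite[Sec.~IV~B]{KY}. Our contribution is to notice that \emph{every} factor yields a cascade, so that the theorem follows from positivity alone.

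\textit{Notation:} The symbol ${}^{\ast}$ stands for the conjugate of a number or the adjoint of an operator. For a matrix $M$ of numbers or operators, $M^{\#}$ is obtained by applying ${}^{\ast}$ to each entry, $M^{\top}$ is the transpose, and $M^{\dagger}=(M^{\#})^{\top}$. We write $\re M=(M+M^{\#})/2$ and $\im M=(M-M^{\#})/(2i)$. Thus $\im(M\hat{x})=(\im M)\hat{x}$ if $M$ is a complex matrix and $\hat{x}$ is a vector of self-adjoint operators. Finally,
\begin{equation*}
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\Theta=\diag(J,\dots,J)\in\mathbb{R}^{2n\times 2n},
\end{equation*}
so that $JJ^{\top}=I_{2}$ and $J^{2}=-I_{2}$.

\section{Preliminaries}

This section fixes the definitions of a Gaussian state and of a cascade. The model is that of~\cite{MWPY14}, with the variables ordered mode by mode.

\subsection{Gaussian States}

Let $\hat{x}_{j}=[\hat{q}_{j},\hat{p}_{j}]^{\top}$ hold the quadratures of the $j$th mode, and stack $\hat{x}_{1},\dots,\hat{x}_{n}$ into a column $\hat{x}$. The commutation relations are $\hat{x}\hat{x}^{\top}-(\hat{x}\hat{x}^{\top})^{\top}=i\Theta$.

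A state $\hat{\rho}$ is determined by its characteristic function $\chi(u)=\tr(\hat{\rho}\,e^{iu^{\top}\hat{x}})$, $u\in\mathbb{R}^{2n}$. This function is continuous and satisfies $\chi(0)=1$. The state is \emph{Gaussian} with zero mean and covariance matrix $V$ if
\begin{equation}\label{gauss}
\chi(u)=\exp\left(-\tfrac{1}{2}u^{\top}Vu\right).
\end{equation}
Its purity is $\tr(\hat{\rho}^{2})=\det(2V)^{-1/2}$; see~\cite{weedbrook,KY}. As in~\cite{MWPY14}, the target state is taken to have zero mean. Remark~\ref{mean} treats other means.

The symmetric part of the matrix $\tr(\hat{\rho}\,\hat{x}\hat{x}^{\top})$ is $V$, and its antisymmetric part is $i\Theta/2$. For $c\in\mathbb{C}^{2n}$ and $\hat{b}=c^{\top}\hat{x}$ we therefore have $c^{\dagger}(2V+i\Theta)c=2\tr(\hat{\rho}\,\hat{b}^{\ast}\hat{b})\geq 0$. This is the familiar uncertainty relation~\cite{SMD}
\begin{equation}\label{uncertainty}
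2V+i\Theta\geq 0.
\end{equation}

\subsection{Cascades of Open Quantum Harmonic Oscillators}

Let $\hat{A}(t)$ be the column of annihilation processes of $m$ fields in the vacuum state. The vacuum is characterized by
\begin{equation}\label{vacuum}
\left\langle\exp\left(2i\im\int_{0}^{t}f^{\dagger}d\hat{A}\right)\right\rangle
=\exp\left(-\frac{1}{2}\int_{0}^{t}\|f\|^{2}ds\right)
\end{equation}
for all $t\geq 0$ and all square-integrable functions $f:[0,t]\to\mathbb{C}^{m}$; see~\cite{Parthasarathy}.

A \emph{one-dimensional open quantum harmonic oscillator} $G_{j}$ has scattering matrix $I_{m}$, coupling vector $\hat{L}_{j}=K_{j}\hat{x}_{j}$ with $K_{j}\in\mathbb{C}^{m\times 2}$, and Hamiltonian $\hat{H}_{j}=\frac{1}{2}\hat{x}_{j}^{\top}R_{j}\hat{x}_{j}$ with $R_{j}$ real and symmetric. With input $\hat{Y}_{j-1}$ and output $\hat{Y}_{j}$, it obeys the quantum stochastic differential equations (QSDEs)~\cite{JNP,NJD}
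\begin{align}
d\hat{x}_{j}&=J\big(R_{j}+\im(K_{j}^{\dagger}K_{j})\big)\hat{x}_{j}\,dt
+2J\im(K_{j}^{\dagger}d\hat{Y}_{j-1}),\label{state}\\
d\hat{Y}_{j}&=K_{j}\hat{x}_{j}\,dt+d\hat{Y}_{j-1}.\label{output}
\end{align}
The \emph{cascade} $G=G_{n}\lhd\cdots\lhd G_{1}$ consists of these equations for $j=1,\dots,n$, with $\hat{Y}_{0}=\hat{A}$; see also~\cite[Sec.~3]{VPJ}.

The oscillators start in an arbitrary joint state, uncorrelated with the fields. At time $t$ their state has characteristic function $\chi_{t}(u)=\langle e^{iu^{\top}\hat{x}(t)}\rangle$. We say that $G$ \emph{generates} a state with characteristic function $\chi$ if that state is steady and $\chi_{t}\to\chi$ pointwise as $t\to\infty$, for every initial state. In that case $G$ has no other steady state.

\section{Main Result}

The following theorem contains \cite[Theorem~1]{MWPY14}. Its proof uses nothing beyond Section~II and the fact that a positive semidefinite matrix of rank $m$ equals $F^{\dagger}F$ for some $F$ with $m$ rows.

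\begin{thm}\label{main}
Every zero-mean $n$-mode Gaussian state, pure or mixed, is generated by a cascade of $n$ one-dimensional open quantum harmonic oscillators with zero Hamiltonians. If the state has covariance matrix $V$, then $m=\rank(2V+i\Theta)$ vacuum fields suffice.
\end{thm}

\begin{proof}
By~\eqref{uncertainty}, we can write $2V+i\Theta=F^{\dagger}F$, where $F=[F_{1}\;\cdots\;F_{n}]$ and $F_{j}\in\mathbb{C}^{m\times 2}$. The imaginary and real parts of this identity give
\begin{equation}\label{parts}
\im(F_{j}^{\dagger}F_{k})=\delta_{jk}J,\qquad \|Fu\|^{2}=2u^{\top}Vu
\end{equation}
for all $j,k$ and all $u\in\mathbb{R}^{2n}$. Choose
\begin{equation}\label{choice}
R_{j}=0,\qquad K_{j}=F_{j}J.
\end{equation}
Then $JK_{j}^{\dagger}=F_{j}^{\dagger}$, and~\eqref{output} gives $d\hat{Y}_{j-1}=d\hat{A}+\sum_{k<j}F_{k}J\hat{x}_{k}\,dt$. By the first identity in~\eqref{parts}, equation~\eqref{state} becomes
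\begin{align}
d\hat{x}_{j}&=\im(F_{j}^{\dagger}F_{j})J\hat{x}_{j}\,dt
+2\sum_{k<j}\im(F_{j}^{\dagger}F_{k})J\hat{x}_{k}\,dt\notag\\
&\qquad+2\im(F_{j}^{\dagger}d\hat{A})\notag\\
&=-\hat{x}_{j}\,dt+2\im(F_{j}^{\dagger}d\hat{A}).\label{decoupled}
\end{align}
Solving these equations, we find
\begin{equation*}
u^{\top}\hat{x}(t)=e^{-t}u^{\top}\hat{x}(0)
+2\im\int_{0}^{t}(e^{s-t}Fu)^{\dagger}d\hat{A}(s).
\end{equation*}
The first term acts only on the oscillators and the second only on the fields. Hence~\eqref{vacuum} and the second identity in~\eqref{parts} yield
\begin{equation}\label{solution}
\chi_{t}(u)=\chi_{0}(e^{-t}u)\exp\left(-\tfrac{1}{2}(1-e^{-2t})\,u^{\top}Vu\right).
\end{equation}
This tends to~\eqref{gauss} for every initial state, and it equals~\eqref{gauss} at all times if it does so at $t=0$.
\end{proof}

The statement of \cite[Theorem~1]{MWPY14} does not limit the number of fields, but the cascade constructed there uses $n$ of them. Theorem~\ref{main} gives the same number, because of the following known fact (see, e.g.,~\cite[Sec.~IV~A]{KY}). We include a proof to show that it needs no normal form either.

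\begin{prop}\label{count}
If $V$ is the covariance matrix of an $n$-mode pure Gaussian state, then $\rank(2V+i\Theta)=n$.
\end{prop}

\begin{proof}
We have $V>0$ by~\eqref{parts}, since $Fu=0$ with $u$ real implies $\Theta u=\im(F^{\dagger}Fu)=0$ and so $u=0$. Put $N=i(2V)^{-1/2}\Theta(2V)^{-1/2}$. This matrix is Hermitian and $N^{\#}=-N$, so its eigenvalues come in pairs $\pm\lambda$. They lie in $[-1,1]$, because $I_{2n}+N$ is congruent to $2V+i\Theta\geq 0$. Purity gives $|\det N|=1/\det(2V)=1$. The eigenvalues are therefore $1$ and $-1$, each with multiplicity $n$, and $I_{2n}+N$ has rank $n$.
\end{proof}

\begin{rmk}
In~\cite{MWPY14}, the cascade is described by the series product~\cite{GJ}, and generation is tested with a Lyapunov equation. Both can be read off from~\eqref{parts}. The series product of the oscillators~\eqref{choice} has coupling vector $\sum_{j}\hat{L}_{j}=F\Theta\hat{x}$ and Hamiltonian
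\begin{equation*}
\sum_{k<j}\im(\hat{L}_{j}^{\dagger}\hat{L}_{k})
=\sum_{k<j}(J\hat{x}_{j})^{\top}\im(F_{j}^{\dagger}F_{k})J\hat{x}_{k}=0.
\end{equation*}
Its QSDE is~\eqref{decoupled}. The drift matrix is $-I_{2n}$, which is Hurwitz, and the diffusion matrix is $\re(F^{\dagger}F)=2V$. The Lyapunov equation thus reads $-V-V+2V=0$.
\end{rmk}

\begin{rmk}
The cascade of~\cite{MWPY14} corresponds to one choice of $F$. List the positions before the momenta. The normal form of a pure state supplies a complex symmetric matrix $Z$ with $\im Z>0$ such that $F=(\im Z)^{-1/2}[I_{n},\;Z]$ is a factor~\cite[Sec.~IV~B]{KY}. Then~\eqref{choice} gives the coupling matrix $(\im Z)^{-1/2}[-Z,\;I_{n}]$ used in~\cite{MWPY14}. Any other factor with $n$ rows is $UF$ with $U$ unitary. For pure states, Theorem~\ref{main} therefore produces the known network, up to a unitary mixing of the fields.
\end{rmk}

\begin{rmk}\label{mean}
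A target with mean $\mu\in\mathbb{R}^{2n}$ is reached by adding a constant coherent drive to the input. Replacing $d\hat{A}$ by $d\hat{A}+\frac{1}{2}F\Theta^{\top}\mu\,dt$ adds $\im(F^{\dagger}F)\Theta^{\top}\mu\,dt=\mu\,dt$ to $d\hat{x}$. The proof of Theorem~\ref{main} then applies to $\hat{x}-\mu$.
\end{rmk}

\section{Illustrative Example}

We apply~\eqref{choice} to the two-mode squeezed state with squeezing parameter $\alpha$ and to its thermal version. Write $c=\cosh\alpha$, $s=\sinh\alpha$ and $D=\diag(1,-1)$. The pure state has covariance matrix
\begin{equation*}
V_{\alpha}=\frac{1}{2}\begin{bmatrix}(c^{2}+s^{2})I_{2}&2csD\\2csD&(c^{2}+s^{2})I_{2}\end{bmatrix}.
\end{equation*}

\begin{real}
Since $c^{2}-s^{2}=1$, the matrix
\begin{equation*}
F=\begin{bmatrix}c&ic&s&-is\\s&-is&c&ic\end{bmatrix}
\end{equation*}
satisfies $F^{\dagger}F=2V_{\alpha}+i\Theta$. The couplings~\eqref{choice} are
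\begin{equation*}
K_{1}=\begin{bmatrix}-ic&c\\is&s\end{bmatrix},\qquad
K_{2}=\begin{bmatrix}is&s\\-ic&c\end{bmatrix}.
\end{equation*}
This is the second realization in~\cite[Sec.~IV]{MWPY14}, where an optical circuit for it is described.
\end{real}

\begin{real}
The two-mode squeezed thermal state with thermal occupation $\nu>0$ has covariance matrix $(2\nu+1)V_{\alpha}$. It is mixed, so \cite[Theorem~1]{MWPY14} does not apply to it. With $F$ as above,
\begin{equation*}
2(2\nu+1)V_{\alpha}+i\Theta=(\nu+1)F^{\dagger}F+\nu(F^{\#})^{\dagger}F^{\#}.
\end{equation*}
Stacking $\sqrt{\nu+1}\,F$ on $\sqrt{\nu}\,F^{\#}$ therefore gives a factor. The state is generated by two oscillators with zero Hamiltonians, four vacuum fields, and coupling matrices
\begin{equation*}
\begin{bmatrix}\sqrt{\nu+1}\,K_{j}\\ \sqrt{\nu}\,K_{j}^{\#}\end{bmatrix},\qquad j=1,2.
\end{equation*}
\end{real}

\section{CONCLUSIONS}

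The cascade theorem for pure Gaussian states follows from the uncertainty relation. Any factor of $2V+i\Theta$ supplies the couplings. Distinct modes commute, so $\Theta$ is block diagonal, and this is exactly what cancels the influence of each oscillator on the later ones. The remaining dynamics has the explicit solution~\eqref{solution}. The argument recovers the zero Hamiltonians, the $n$ fields and the decay rate of the original construction, and it extends to mixed Gaussian states with at most $2n$ fields.

\begin{thebibliography}{99}

\bibitem{weedbrook}
C.~Weedbrook, S.~Pirandola, R.~Garc\'ia-Patr\'on, N.~J. Cerf, T.~C. Ralph, J.~H. Shapiro, and S.~Lloyd, ``Gaussian quantum information,'' \emph{Reviews of Modern Physics}, vol.~84, pp.~621--669, 2012.

\bibitem{KY}
K.~Koga and N.~Yamamoto, ``Dissipation-induced pure Gaussian state,'' \emph{Physical Review A}, vol.~85, p.~022103, 2012.

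\bibitem{MWPY14}
S.~Ma, M.~J. Woolley, I.~R. Petersen, and N.~Yamamoto, ``Preparation of pure Gaussian states via cascaded quantum systems,'' in \emph{Proceedings of the IEEE Conference on Control Applications}, 2014. arXiv:1408.2290.

\bibitem{MWPY18}
S.~Ma, M.~J. Woolley, I.~R. Petersen, and N.~Yamamoto, ``Cascade and locally dissipative realizations of linear quantum systems for pure Gaussian state covariance assignment,'' \emph{Automatica}, vol.~90, 2018. arXiv:1604.03182.

\bibitem{SSM}
R.~Simon, E.~C.~G. Sudarshan, and N.~Mukunda, ``Gaussian pure states in quantum mechanics and the symplectic group,'' \emph{Physical Review A}, vol.~37, pp.~3028--3038, 1988.

\bibitem{Nurdin}
H.~I. Nurdin, ``On synthesis of linear quantum stochastic systems by pure cascading,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, pp.~2439--2444, 2010.

\bibitem{HHW}
T.~Heinosaari, A.~S. Holevo, and M.~M. Wolf, ``The semigroup structure of Gaussian channels,'' arXiv:0909.0408, 2009.

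\bibitem{JNP}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^{\infty}$ control of linear quantum stochastic systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, pp.~1787--1803, 2008.

\bibitem{VP}
S.~L. Vuglar and I.~R. Petersen, ``Quantum noises, physical realizability and coherent quantum feedback control,'' arXiv:1501.05044, 2015.

\bibitem{NPF}
F.~Nicacio, M.~Paternostro, and A.~Ferraro, ``Determining stationary-state quantum properties directly from system-environment interactions,'' arXiv:1607.07840, 2016.

\bibitem{MWP22}
S.~Ma, M.~J. Woolley, and I.~R. Petersen, ``Synthesis of linear quantum systems to generate a steady thermal state,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, pp.~2131--2137, 2022.

\bibitem{TN}
F.~Toscano and F.~Nicacio, ``Thermal equilibrium in Gaussian dynamical semigroups,'' arXiv:2207.05151, 2022.

\bibitem{SMD}
R.~Simon, N.~Mukunda, and B.~Dutta, ``Quantum-noise matrix for multimode systems: $U(n)$ invariance, squeezing, and normal forms,'' \emph{Physical Review A}, vol.~49, pp.~1567--1583, 1994.

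\bibitem{Parthasarathy}
K.~R. Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.

\bibitem{NJD}
H.~I. Nurdin, M.~R. James, and A.~C. Doherty, ``Network synthesis of linear dynamical quantum stochastic systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~48, pp.~2686--2718, 2009.

\bibitem{VPJ}
I.~G. Vladimirov, I.~R. Petersen, and M.~R. James, ``Effects of parametric uncertainties in cascaded open quantum harmonic oscillators and robust generation of Gaussian invariant states,'' arXiv:1706.04358, 2017.

\bibitem{GJ}
J.~Gough and M.~R. James, ``The series product and its application to quantum feedforward and feedback networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, pp.~2530--2544, 2009.

\end{thebibliography}

\end{document}
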